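# The Weihrauch complexity of playing a Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is it easier to play a Nash equilibrium than to find one? With real payoffs both tasks are non-computable, but a player only has to draw one action with the right probabilities. We let the players toss private coins and put a bounded number of questions to an oracle, whose answers are fixed before the coins are tossed. For two players, playing is strictly easier: $O((m+n)^3)$ comparisons (LLPO) suffice to play an exact equilibrium of an $m\times n$ game, while no bounded number suffices to find one, even for $2\times2$ games. For three players the advantage is lost. Every oracle that suffices to play $2\times2\times2$ games also performs robust division, by a continuous procedure with boundedly many questions, and repeated robust division is known to find equilibria of all finite games. Up to continuous reductions, an oracle with natural numbers as answers suffices for two players iff it solves LLPO, and for three players iff it solves LPO.

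## 1 Introduction

Must agents be able to compute a Nash equilibrium in order to follow it? Crook and Pauly [7] motivate their study of equilibria with real payoffs by the thought that they must. They show that finding an equilibrium is essentially a matter of repeated *robust division*: solving $bx=a$ in $[0,1]$, given $0\le a\le b$, without knowing whether $b=0$. This is strictly harder than any finite number of comparisons of real numbers with ties broken arbitrarily [15].

A mixed strategy, however, can be followed without being known. All that a player contributes is a single action, and all that matters is its distribution. We therefore ask how much non-computable help is needed to *play* an exact equilibrium.

The answer depends on the number of players. Two players can manage with a bounded number of comparisons, so they can play equilibria that they could not compute with the same means. Three players have no such advantage, whatever oracle they are given, provided that we compare oracles up to continuous reductions and repeated use. The bounds of [7] are the same for two players as for many, and we know of no earlier separation of two from three players by degree of non-computability.

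## 2 Mixed strategies & exact sampling

Pauly [15] showed that finding equilibria of two-player games is equivalent to finitely many parallel robust divisions. Kihara and Pauly [12] studied consecutive divisions, and Crook and Pauly [7] proved that these suffice for any number of players. The familiar differences between two and three players are of another kind: three players can force irrational probabilities [5], and finding their equilibria is FIXP-complete [9].

The closest precedent for our question is the work of Fallenstein, Taylor and Christiano [10]. Their agents play an equilibrium by consulting a *reflective oracle*, which compares probabilities and randomizes at ties. The probabilities used at ties must themselves solve a fixed point problem, so the equilibrium is built into the oracle. Our players have to cope with every way of breaking ties.

Drawing exactly from a distribution that one does not know is also the theme of Bernoulli factories [11], including factories for polytopes [14]. There the unknown distribution is accessed through samples. Here we have approximations to a system of constraints, and any of its solutions will do. From that area we borrow the classical device of reading one randomly chosen digit of a probability.

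## 3 Weihrauch reducibility and protocols

We refer to [3] for background. A real number is given by a *name*, a sequence of rationals whose $i$-th term is within $2^{-i}$ of it. A game is given by names of its payoffs. Its *format* lists the number of actions of each player, and a player is *non-trivial* if they have at least two actions. $\mathrm{Nash}$ is the problem of finding an equilibrium of a finite game.

We identify a problem $g$ with its version on names. Thus an instance $u\in\mathbb N^{\mathbb N}$ has a non-empty set $g(u)\subseteq\mathbb N^{\mathbb N}$ of correct answers. We write $f\le_W g$ if $f$ can be solved computably with one call to $g$. A procedure is *continuous* if it is computable from some fixed subset of $\mathbb N$, which we call *advice*. The corresponding reducibility is $\le_W^c$. The problems $g^*$, $g^{(d)}$ and $g^\diamond$ allow finitely many parallel calls, $d$ consecutive calls, and finitely many consecutive calls, respectively.

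Three problems serve as benchmarks.

- $\mathrm{LPO}$ decides whether a binary sequence is $0^\omega$, or equivalently whether a real number is zero.
- $\mathrm{LLPO}$ returns a bit, and the instance may at some time exclude one of the two bits. Equivalently, it picks a true statement among $u\le v$ and $v\le u$ for real $u,v$.
- $\mathrm{AoUC}$ (all-or-unique choice) returns a point of $[0,1]$. An instance is either $0^\omega$, when every point is correct, or $0^n1\rho$ with $\rho$ a name of some $r\in[0,1]$, when only $r$ is correct. It is equivalent to robust division [12].

We use the following known facts [15, 12, 7]:
$$\mathrm{AoUC}\not\le_W\mathrm{LLPO}^*,\qquad \mathrm{LLPO}^{(d)}\le_W\mathrm{LLPO}^*,\qquad \mathrm{Nash}\le_W\mathrm{AoUC}^\diamond. \tag{1}$$

**Definition 1.** A *protocol* with oracle $g$ for a given format has two parts.

1. A computable map sends each name $p$ of a game to a sequence $(H_q(p))_{q\in\mathbb N}$ of instances of $g$. A *valid sheet* of answers is an element $c$ of $\Omega(p)=\prod_q g(H_q(p))$.
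2. Each player has a Turing machine with access to $p$, to a sheet $c$, and to private fair coins. The machine *asks question* $q$ when it first reads from $c_q$.

For every $p$ and every $c\in\Omega(p)$, each machine must halt almost surely with an action, and the distributions of these actions must form a Nash equilibrium.

The format can be *played with* $g$ if there are a protocol and a number $k$ such that no run on a valid sheet asks more than $k$ questions. A problem can be *found with* $g$ if the same holds for one deterministic machine that writes a name of a solution. We add *continuously* if advice is allowed.

One may think of $q$ as a program that describes an instance in terms of the game. The same question always gets the same answer, whoever asks it, and nothing else is promised. If $f\le_W g$, then questions to $f$ can be replaced one for one by questions to $g$. The same holds for $\le_W^c$ and continuous protocols.

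**Example 2.** One question to LLPO suffices to toss a coin whose bias solves $bx=a$. Put $w_q=\frac13(\frac23)^q$. From a name of $r\in[0,1]$ we can compute bits $\beta_q$ with $r=\sum_qw_q\beta_q$, since the cases $r\le\frac23$ and $r\ge\frac13$ overlap. Instance $q$ excludes nothing until $b>0$ is confirmed. It then excludes $1-\beta_q$, for $r=a/b$. The machine draws $q$ with probability $w_q$ and outputs the answer to question $q$.

A machine that writes an infinite output may postpone a question forever. To express this by a Weihrauch degree, let
$$g_\bot(0^\omega)=\mathbb N^{\mathbb N},\qquad g_\bot(0^n1u)=\{0^m1a\mid m\in\mathbb N,\ a\in g(u)\}.$$
This is a mild form of completion [2]. For LLPO, LPO and AoUC we have $g_\bot\equiv_Wg$.

If $f$ can be found with $D$ questions to $g$, then
$$f\le_W g_\bot^{(D)}, \tag{2}$$
and likewise with advice. For the $j$-th call we simulate the machine using the first $j-1$ answers, and write zeros until it asks its $j$-th question.

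## 4 Overview of our results

**Theorem 3.** Two-player games of format $m\times n$ can be played with $O((m+n)^3)$ questions to LLPO. If $m,n\ge2$, their equilibria cannot be found with any bounded number of such questions.

The main step is to draw from *some* point of a polytope given by real inequalities. The polytope may collapse as we learn more about the coefficients, by which time most runs of the machine have already halted. We show that the remaining runs can always repair the distribution.

**Theorem 4.** Let $g$ be any problem. If a format with at least three non-trivial players can be played continuously with $g$, then AoUC can be found continuously with $g$. Consequently $\mathrm{AoUC}\le^c_Wg_\bot^{(D)}$ for some $D$, and $\mathrm{Nash}\le_W^cg_\bot^\diamond$.

No regularity is assumed of $g$. The proof uses a $2\times2\times2$ game whose equilibria form an arc of a hyperbola. With boundedly many questions, each player's probabilities are polynomials of bounded degree in the answers. We show that such polynomials can stay on the hyperbola only if boundedly many answers already determine their values.

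The same tools identify the oracles that suffice.

**Theorem 5.**

1. A format with one or two non-trivial players can be played continuously with a problem $g$ iff $\mathrm{LLPO}\le_W^cg$.
2. Suppose that the answers of $g$ are natural numbers. A format with at least three non-trivial players can be played continuously with $g$ iff $\mathrm{LPO}\le_W^cg$.

The hypothesis in the second part is needed. By (1), one question to $\mathrm{AoUC}^\diamond$ suffices for every format, yet this problem lies below Weak König's Lemma and so does not solve LPO [3].

## 5 Two players

### 5.1 Guessing signs

**Lemma 6.** Given finitely many rational polynomials in $d$ variables and a name of $a\in\mathbb R^d$, we can enumerate at most $d+1$ guesses for the vector $\sigma(a)$ of their signs at $a$, such that the last guess is correct.

*Proof.* Let $Z_0=\mathbb R^d$, and let $Z_{l+1}$ consist of the points of $Z_l$ at which $\sigma|_{Z_l}$ is not locally constant. These sets are closed and semialgebraic over $\mathbb Q$.

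In any non-empty relatively open part of $Z_l$, the sign vector is locally constant at a point with the most non-zero signs. Hence $Z_{l+1}$ lies in the frontier of $Z_l\setminus Z_{l+1}$. The frontier of a non-empty semialgebraic set has smaller dimension than the set [8, Chapter 4]. So $Z_{d+1}=\emptyset$.

Compute nested closed rational boxes $B_s$ shrinking to $a$. At stage $s$, let $l$ be maximal with $B_s\cap Z_l\ne\emptyset$. If $\sigma$ is constant on $B_s\cap Z_l$ and no guess has yet been made for $l$, guess that constant. These tests are decidable by Tarski's theorem.

The index $l$ never increases, and it settles at the value with $a\in Z_l\setminus Z_{l+1}$. A guess is eventually made for this value, and it is correct. ∎

### 5.2 Drawing from a polytope

Write $\Delta_n$ for the set of probability vectors of length $n$. A matrix is *stochastic* if its rows are probability vectors.

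**Proposition 7.** Given a real $m\times n$ matrix $A$, let $P=\{x\in\Delta_n\mid Ax\ge0\}$. We can compute a sequence of LLPO instances from $A$, whether or not $P$ is empty, with the following property. There is a probabilistic machine asking at most $mn(m+n)$ questions which, if $P\neq\emptyset$, halts almost surely on every valid sheet and has an output distribution in $P$.

*Proof.* Put $N=2^{m+n}$ and $L=mn+1$.

*Guessing the vertices.* Let $K$ be $A$ with the $n\times n$ identity matrix appended below. For a set $S$ of $n-1$ rows of $K$ and a vector $\kappa$, let $d(S,\kappa)$ be the determinant with rows $S$ and $\kappa$. If $d(S,\mathbf 1)\ne0$, there is a unique $v_S$ that is orthogonal to $S$ and has coordinate sum $1$. It satisfies
$$\kappa\cdot v_S=d(S,\kappa)/d(S,\mathbf 1).$$
The polytope $P$ is the convex hull of those $v_S$ with $Kv_S\ge0$. Which $S$ occur here is determined by the signs of finitely many polynomials in the entries of $A$.

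Lemma 6 therefore gives at most $L$ guesses for the list of these $S$. We ignore empty lists and pad the others to length $N$ by repetition. A guess then describes an $N\times n$ matrix $V$ with rows $v_S$, which we can compute once its denominators are confirmed to be non-zero. If $P\ne\emptyset$, the rows of the last $V$ have convex hull $P$.

*The construction.* For a non-negative rational array $u$ and a real array $v$ of the same shape, write $u\ll v$ if in each position either $u_i=0$ or $u_i<v_i$. This relation is semidecidable, and open in $v$.

Call a non-negative rational $N\times n$ matrix $U$ *safe* if for every $x\in P$ there is a rational $\lambda\in\Delta_N$ with $\lambda U\ll x$. Safety says that $P$ is covered by an enumerable family of open sets. By compactness it is semidecidable from $A$.

Start with $U=0$, which is safe, and $t=0$. Whenever a new guess $V$ appears, abandon the current search, perform (R) once, and then repeat (E).

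- **(R)** Search for a rational stochastic $N\times N$ matrix $\Lambda$ such that $\Lambda U\ll V$ and $\Lambda U$ is safe. Replace $U$ by $\Lambda U$.
- **(E)** Search for a rational stochastic $N\times n$ matrix $W$ such that $U'=U+2^{-(t+1)}W$ is safe and $U'\ll V$. Replace $U$ by $U'$, increase $t$ by one, and put $W_t=W$.

Throughout, $U$ is safe and its rows sum to $1-2^{-t}$. Let $\Lambda_1,\dots,\Lambda_\ell$ be the matrices found in (R), so that $\ell\le L$. Let $l(t)\ge1$ be the number of them found before $W_t$.

*Convergence.* Assume $P\ne\emptyset$, and let $V$ be the last guess. Then every $U\ll V$ is safe. Indeed, write $x\in P$ as $\lambda V$ with $\lambda\in\Delta_N$. In each coordinate, $\lambda U$ is zero or strictly below $x$. This persists if we replace $\lambda$ by a nearby rational probability vector with the same support.

The search (R) for this guess succeeds, since the current $U$ is safe and each row of $V$ lies in $P$.

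Each later search (E) succeeds too. Let $u\ll v$ be corresponding rows of $U$ and $V$. The probability vector $w=2^t(v-u)$ has the same support as $v$, and $u+2^{-(t+1)}w=(u+v)/2$ is strictly below $v$ on that support. A nearby rational probability vector with the same support serves as the row of $W$.

So $U$ increases to a stochastic matrix that is bounded by $V$, and hence equals $V$. Unwinding the construction gives
$$V=\sum_{t\ge1}2^{-t}\,\Lambda_\ell\Lambda_{\ell-1}\cdots\Lambda_{l(t)+1}W_t. \tag{3}$$

*The questions.* Put $\pi_\tau=\frac1N(1-\frac1N)^\tau$ for $\tau\in\mathbb N$. For $2\le l\le L$, $1\le j\le N$ and $\tau\in\mathbb N$, the sheet holds a pointer $\gamma(l,j,\tau)\in\{1,\dots,N\}$, coded by $m+n$ LLPO answers. These instances exclude nothing unless $\Lambda_l$ is found. If it is found, they force values such that
$$\sum_{\tau:\ \gamma(l,j,\tau)=j'}\pi_\tau=\Lambda_l(j,j')\quad\text{for all }j'.$$
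Such values can be computed greedily. Before step $\tau$, the unassigned part of row $j$ has total mass $N\pi_\tau$, so one of its entries is at least $\pi_\tau$.

*The machine.* Put $j_L=1$. For $l=L,\dots,2$, draw $\tau_l$ according to $\pi$ and read $j_{l-1}=\gamma(l,j_l,\tau_l)$. This takes $mn(m+n)$ questions. Then draw $t\ge1$ with probability $2^{-t}$, run the construction until $W_t$ appears, and draw the output from row $j_{l(t)}$ of $W_t$.

Fix a valid sheet, and let $\lambda$ be the distribution of $j_\ell$. We have no control over $\lambda$. For $l\le\ell$, however, $j_l$ has distribution $\lambda\Lambda_\ell\cdots\Lambda_{l+1}$ and is independent of $t$. By (3), the output has distribution $\lambda V\in P$. ∎

### 5.3 Bimatrix games

The players first have to agree on supports. The next lemma is the standard reduction of Weak König's Lemma to parallelized LLPO [1].

**Lemma 8.** Let a non-empty closed set $C\subseteq\{0,1\}^{\mathbb N}$ be given by an enumeration of cylinders exhausting its complement. We can compute LLPO instances indexed by binary words such that, on any valid sheet, following the answers from the empty word traces out a point of $C$.

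*Proof.* Instance $w$ excludes the first bit $b$ for which the cylinder of $wb$ is seen to miss $C$. If the cylinder of $w$ meets $C$, a valid answer leads to a cylinder that still meets $C$. ∎

*Proof of Theorem 3.* For non-empty sets $I$ and $J$ of actions of the two players, let $P_{I,J}$ consist of the strategies of Player 1 that are supported in $I$ and make every action in $J$ a best reply. Define $Q_{I,J}$ symmetrically for Player 2. Every element of $P_{I,J}\times Q_{I,J}$ is an equilibrium, and by Nash's theorem one of these products is non-empty.

As in [7], emptiness is semidecidable by compactness. Coding $(I,J)$ by $m+n$ bits, Lemma 8 lets both players obtain the same pair with a non-empty product, using $m+n$ questions each.

The set $P_{I,J}$ is cut out of $\Delta_m$ by at most $2n+1$ homogeneous linear inequalities. One expresses the support condition, and the others compare the actions of Player 2 with a fixed action in $J$. The same holds symmetrically for $Q_{I,J}$. We include the questions of Proposition 7 for all these polytopes, and each player runs the machine for the chosen one.

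For the negative claim, consider the $2\times2$ game in which action $0$ pays $0$. Action $1$ pays $a-bs_2$ to Player 1 and $2s_1-1$ to Player 2, where $s_i\in\{0,1\}$ is the action of Player $i$ and $0\le a\le b$. In every equilibrium, the probability $y$ that $s_2=1$ satisfies $by=a$. Larger formats contain this game by duplication of actions. Finding equilibria with boundedly many questions would thus contradict (1) and (2). ∎

## 6 Three players

### 6.1 What every protocol satisfies

Let $\Omega=\prod_{q\in\mathbb N}A_q$ be a product of non-empty subsets of $\mathbb N^{\mathbb N}$, with the product topology. Take $c,c'\in\Omega$, pairwise disjoint finite sets $S_1,\dots,S_s\subseteq\mathbb N$ and $\beta\in\{0,1\}^s$. Let $c^\beta$ agree with $c'$ on those $S_j$ with $\beta_j=1$, and with $c$ elsewhere.

We say that $f:\Omega\to\mathbb R$ has *degree at most* $k$ if every such map $\beta\mapsto f(c^\beta)$ is a multilinear polynomial of degree at most $k$.

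**Lemma 9.** In a continuous protocol, the probability that a given player outputs a given action is continuous on $\{(p,c)\mid c\in\Omega(p)\}$. If at most $k$ questions are asked, then for each $p$ it has degree at most $k$ on $\Omega(p)$.

*Proof.* A halting run reads only finitely many symbols, so the probability of each action is lower semicontinuous. These probabilities sum to $1$, so they are continuous.

For almost every sequence of coin tosses, the machine halts on all the sheets $c^\beta$. For such a sequence, its output is computed from $\beta$ by a decision tree of depth at most $k$. The indicator of an action is then a polynomial of degree at most $k$ in $\beta$. Now average over the coins. ∎

The next lemma replaces compactness, which a general oracle lacks. Arguments of this kind with convergent sequences appear in [16, 17].

**Lemma 10.** Fix a continuous protocol with oracle $g$, and names of games $p_j\to p$.

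1. If $\mathrm{LPO}\not\le_W^cg$, then along a subsequence there are $c^j\in\Omega(p_j)$ converging to some $c\in\Omega(p)$. For finitely many questions we may prescribe the entries, as long as they are valid and converge to valid entries.
2. If $\mathrm{LLPO}\not\le_W^cg$ and also $p'_j\to p$, then a single $c\in\Omega(p)$ is such a limit for both sequences.

*Proof.* First consider one question, with instances $u_j\to u$. Call $a\in g(u)$ a *cluster answer* if it is a limit of answers to a subsequence of $(u_j)$. Say that a pair $(w,J)$ *rules out* $(u_j)$ if no answer to any $u_j$ with $j\ge J$ begins with the word $w$. If $a\in g(u)$ is not a cluster answer, then some prefix of $a$ belongs to such a pair. The set of these pairs can serve as advice.

Suppose that there is no cluster answer. Map an LPO instance $z$ to $u_j$ if its first $1$ is at position $j$, and to $u$ if $z=0^\omega$. This map is continuous. Given an answer $a$, run two searches:

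- look for a $1$ in $z$;
- look for a pair $(w,J)$ ruling out $(u_j)$ such that $a$ begins with $w$ and $z$ begins with $0^J$.

One search succeeds, and success of the second implies $z=0^\omega$. Thus $\mathrm{LPO}\le_W^cg$.

Next suppose that sequences $(u^0_j)$ and $(u^1_j)$ converging to $u$ have no common cluster answer. Map an LLPO instance to $u^b_j$ if it excludes $b$ at time $j$, and to $u$ if it excludes nothing. Given an answer $a$, wait for one of two events:

- some bit $b$ is excluded;
- some $(w,J)$ rules out $(u^b_j)$, where $a$ begins with $w$ and nothing was excluded before time $J$.

One of them occurs. We answer $1-b$ in the first case and $b$ in the second. Thus $\mathrm{LLPO}\le_W^cg$.

Under the respective hypotheses we therefore always have a cluster answer, or a common one. Apply this to each question without prescribed entries in turn, passing to nested subsequences, and take a diagonal subsequence. ∎

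### 6.2 A game with a hyperbola of equilibria

For $0\le a\le b$, let $\Gamma(a,b)$ be the following $2\times2\times2$ game, with actions $s_1,s_2,s_3\in\{0,1\}$. Action $0$ pays $0$. Action $1$ pays
$$(2b+a)s_2-b,\qquad 1-2s_3,\qquad (2+s_1)s_2-1$$
to Players 1, 2 and 3 respectively. Let $x_i$ be the probability that $s_i=1$.

**Lemma 11.** Every equilibrium of $\Gamma(a,b)$ satisfies $(2+x_1)x_2=1$ and $bx_1=a$.

*Proof.* If $(2+x_1)x_2>1$, then $x_3=1$ and hence $x_2=0$, which is absurd. If $(2+x_1)x_2<1$, then $x_3=0$ and hence $x_2=1$, which is again absurd.

So $x_2=1/(2+x_1)$, and action $1$ pays $(a-bx_1)/(2+x_1)$ to Player 1. If this is positive, then $x_1=1$ and $a>b$. If it is negative, then $x_1=0$ and $a<0$. Both are impossible. ∎

### 6.3 Reciprocals of bounded degree

We need a simple consequence of Ramsey's theorem.

**Lemma 12.** For every $k\ge1$ there is an $s$ with the following property. If $F,G:\{0,1\}^s\to\mathbb R$ have degree at most $k$ and $FG=1$, then $F(e_j)=F(0)$ for some unit vector $e_j$.

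*Proof.* Let $F_S$ and $G_S$ be the coefficients of $\prod_{j\in S}\beta_j$. Colour each $S$ of size at most $k$ by the pair of signs of $F_S$ and $G_S$. For large $s$, Ramsey's theorem gives a set $M$ of $2k$ variables within which the colour depends only on $|S|$. Set the other variables to zero.

Suppose that the conclusion fails. Then the restriction of $F$ has degree $d\ge1$, and the restriction of $G$ is non-zero, of some degree $e\ge0$. Take $T\subseteq M$ of size $d+e$. In the multilinear form of $FG$, the coefficient of $\prod_{j\in T}\beta_j$ is
$$\sum_{S\subseteq T,\ |S|=d}F_S\,G_{T\setminus S}.$$
All its terms have the same non-zero sign. This contradicts $FG=1$. ∎

A finite set $Q\subseteq\mathbb N$ is a *certificate* for $f$ at $c\in\Omega$ if $f(c')=f(c)$ whenever $c'\in\Omega$ agrees with $c$ on $Q$.

We find certificates by querying monomials of maximal degree. This idea is due to Nisan and Smolensky (see [6]), and we use it in the form given by Midrijānis [13]. Since we cannot recognize that a degree is maximal, we pursue all degrees at once.

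**Lemma 13.** Let $f,h:\Omega\to\mathbb R$ be continuous and of degree at most $k$, with $(2+f)h=1$. There is a continuous deterministic procedure that asks boundedly many questions on every sheet, whether or not the sheet lies in $\Omega$. On each $c\in\Omega$, the questions it eventually asks form a certificate for $f$ at $c$.

*Proof.* We may assume $k\ge1$. Take $s$ from Lemma 12. For finite $S$ and $a,b\in\Omega$, put
$$\partial_Sf(a,b)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(a[T\leftarrow b]),$$
where $a[T\leftarrow b]$ takes its entries in $T$ from $b$ and the rest from $a$. This vanishes if $|S|>k$.

Let $Q$ be finite and $e\in\prod_{q\in Q}A_q$. A non-empty finite set $S$ disjoint from $Q$ is *active at* $e$ if $\partial_Sf(a,b)\ne0$ for some $a,b\in\Omega$ with $a|_Q=e$. By continuity, this is a relatively open condition on $e$. So it is the trace of an open set $O_{Q,S}\subseteq(\mathbb N^{\mathbb N})^Q$. We take enumerations of all these open sets as advice.

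The procedure grows a tree of processes. Each has a set $Q$ of questions already asked, and the root has $Q=\emptyset$. A process of depth less than $s$ runs one search for each $d=1,\dots,k$. This search looks for an $S$ of size $d$, disjoint from $Q$, with $c|_Q\in O_{Q,S}$. At its first success it stops, asks the questions in $S$, and starts a child with the set $Q\cup S$. In total at most $sk^{s+1}$ questions are asked.

Now let $c\in\Omega$. Consider a process of depth less than $s$ whose set $Q$ is not a certificate at $c$. Then some singleton is active at $c|_Q$. Otherwise, starting from $c$, no finite number of changes outside $Q$ would affect $f$, and by continuity no changes outside $Q$ would.

Let $d\le k$ be the largest size of an active set. Let $S$ be the set found by the search for $d$, with witnesses $a,b$. Changing one entry $a_q$ with $q\notin Q\cup S$ changes $\partial_Sf(a,b)$ by a value of $\partial_{S\cup\{q\}}f$. That value is zero by maximality of $d$. By continuity, we may therefore assume that $a$ agrees with $c$ outside $S$. It follows that some change of $c$ inside $S$ alters $f(c)$.

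Follow these children from the root, stopping if we meet a certificate. If we reached depth $s$, we would have $s$ disjoint sets, each with a change of $c$ inside it that alters $f(c)$. The functions $F(\beta)=2+f(c^\beta)$ and $G(\beta)=h(c^\beta)$ would then contradict Lemma 12. So we meet a certificate, and every finite superset of a certificate is again one. ∎

### 6.4 From playing to finding

Suppose that a format with at least three non-trivial players can be played continuously with $g$. Then so can $2\times2\times2$ games. To see this, label the actions of three non-trivial players by $0$ and $1$, using both labels. Let their payoffs depend only on the labels, and pay $0$ to everyone else. Equilibria of this game induce equilibria of the $2\times2\times2$ game. Fix a resulting protocol with $k$ questions.

From an AoUC instance $z$ we can compute a name $p(z)$ of a game:

- of $\Gamma(0,0)$, if $z=0^\omega$;
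- of $\Gamma(2^{-n}r,2^{-n})$, if $z=0^n1\rho$ and $\rho$ names $r$.

Write $\Omega_z=\Omega(p(z))$ and $\Omega=\Omega_{0^\omega}$. Let $x_i(z,c)$ be the probability that Player $i$ chooses action $1$. By Lemma 11,
$$x_1(0^n1\rho,c)=r\quad\text{for every }c\in\Omega_{0^n1\rho}. \tag{4}$$
By Lemmas 9 and 11, the functions $f=x_1(0^\omega,\cdot)$ and $h=x_2(0^\omega,\cdot)$ on $\Omega$ satisfy the hypotheses of Lemma 13.

*Proof of Theorem 4.* If $\mathrm{LPO}\le_W^cg$, then one question tells us whether $z=0^\omega$, and we are done. So assume otherwise.

On input $z$ we use the instances $H_q(p(z))$, and run the procedure of Lemma 13 on the given sheet $c\in\Omega_z$. We ask no other questions. Let $Q_t$ be the set of questions asked in the first $t$ steps, with $Q_0=\emptyset$.

Let $R_t$ be the set of all $r\in[0,1]$ for which there are $n\ge t$, a name $\rho$ of $r$, and a sheet $c'\in\Omega_{0^n1\rho}$ such that $c'_q$ and $c_q$ share their first $t$ symbols for all $q\in Q_t$. Then
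$$[0,1]=R_0\supseteq R_1\supseteq\cdots.$$

Each $R_t$ is determined by finitely many integers. Advice can therefore tell us whether it is empty, supply a point $r_t\in R_t$ if it is not, and compare its diameter with each $2^{-i}$. If $R_t$ is empty, we put $r_t=r_{t-1}$ and $\operatorname{diam}R_t=0$. In all cases, $|r_t-r_{t'}|\le\operatorname{diam}R_t$ for $t'\ge t$.

*Claim: if $z=0^\omega$, then $\operatorname{diam}R_t\to0$.*

The sets $Q_t$ settle at a certificate $Q$ for $f$ at $c$. If the claim fails, there are $\varepsilon>0$ and, for every $t$, a point $r'_t\in R_t$ with $|r'_t-f(c)|\ge\varepsilon$. Their witnesses are instances $z_t\to0^\omega$ and valid sheets whose entries in $Q$ converge to those of $c$.

Keep the entries in $Q$ and apply Lemma 10(1). Along a subsequence we obtain sheets $c^t\in\Omega_{z_t}$ converging to some $c^*\in\Omega$ that agrees with $c$ on $Q$. By (4) and Lemma 9,
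$$r'_t=x_1(z_t,c^t)\longrightarrow f(c^*)=f(c).$$
This contradiction proves the claim.

To produce the $i$-th approximation of our output, we run through $t=0,1,\dots$.

- If a $1$ occurs among the first $t$ symbols of $z$, we read off $r$ and approximate it.
- Otherwise, if $\operatorname{diam}R_t\le2^{-i-2}$, we output a rational within $2^{-i-2}$ of $r_t$.

If $z=0^n1\rho$, this search ends. It is correct because $r\in R_t$ for all $t\le n$, as witnessed by $z$ and $c$ themselves. If $z=0^\omega$, the search ends by the claim, and we output a name of $\lim_tr_t\in[0,1]$.

So AoUC can be found continuously with $g$. The two reductions follow from (2) and (1). ∎

*Proof of Theorem 5.* For the first part, sufficiency follows from Theorem 3. For necessity, consider games in which one action of a non-trivial player pays $\delta$ and all other payoffs are $0$. Choose names $p_j$ and $p'_j$ for $\delta=2^{-j}$ and $\delta=-2^{-j}$ that converge to the same name $p$ for $\delta=0$. The distinguished action has probability $1$ at $p_j$ and $0$ at $p'_j$. If $\mathrm{LLPO}\not\le_W^cg$, Lemmas 10(2) and 9 give a sheet in $\Omega(p)$ on which it has both probabilities.

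For the second part, we may give each natural number a single canonical name. Suppose that the format can be played continuously with $g$, but $\mathrm{LPO}\not\le_W^cg$. For any name $\rho$ of any $r\in[0,1]$, apply Lemma 10(1) to the names $p(0^j1\rho)$. By (4) and Lemma 9, we obtain $c\in\Omega$ with $f(c)=r$. Thus $f$ maps onto $[0,1]$.

On the other hand, every $c\in\Omega$ has a finite certificate by Lemma 13. There are only countably many finite assignments of natural numbers to questions. So $f$ takes only countably many values, a contradiction.

Conversely, for a fixed format there is a semialgebraic function selecting an equilibrium of every game [8, Chapter 6]. It is continuous on each piece of some finite semialgebraic partition [8, Chapter 3]. The piece containing a game is determined by the signs of finitely many polynomials, and one LPO question settles each sign. With advice, every player can then compute the selected equilibrium and draw from their part of it. ∎

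## 7 Two open questions and a remark

We do not know the true order of the number of questions in Theorem 3. We also do not know whether the advice in Theorem 4 can be removed when the protocol is computable. Our proof uses it to recognize active sets and to describe the sets $R_t$.

Crook and Pauly point out that the irrational equilibria of Bubelis [5] do not by themselves separate two from three players in the Weihrauch lattice. Irrationality is not the cause of our separation either, since $\Gamma(a,b)$ has a rational equilibrium whenever $a$ and $b$ are rational. The cause is the shape of the equilibrium set of one degenerate game. A polytope can be swept out by probabilities of bounded degree in the answers to comparisons, whereas an arc of a hyperbola cannot.

## 8 Consequences

The dividing line is drawn by interactions among three players at once. In a *polymatrix game*, each payoff is a sum of terms that involve two players each.

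**Corollary 14.** For every format, polymatrix games given by their pairwise payoff matrices can be played with LLPO. Also, for arbitrary games of a fixed format, a mediator can draw an action profile from a correlated equilibrium with boundedly many questions to LLPO.

*Proof.* Correlated equilibria form a non-empty polytope of distributions on action profiles, cut out by homogeneous linear inequalities in the distribution. So Proposition 7 applies.

For a polymatrix game, fix candidate supports. Consider the distributions on action profiles whose marginals respect these supports and make every action in them a best reply. These conditions are linear in the distribution. The players use Lemma 8 to agree on supports for which the polytope is non-empty. Each then runs the machine of Proposition 7 with private coins and plays their own coordinate of the result. The sheet determines one distribution, whose marginals form an equilibrium. ∎

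By Theorem 5, three players cannot make do with LLPO, or with choice from finite sets of any size. Theorem 4 also excludes oracles with uncountably many answers. The following example is the kind of oracle behind Las Vegas computation with a fixed success probability. Its proof adapts the separation of AoUC from such oracles in [4].

**Corollary 15.** Let $\delta>0$, and let $g$ be choice for closed subsets of $\{0,1\}^{\mathbb N}$ of measure at least $\delta$. Then $2\times2\times2$ games cannot be played with $g$, even continuously.

*Proof.* Otherwise some machine $M$ with advice finds AoUC with $D$ questions. Fix $i$. The valid sheets for $0^\omega$ form a compact set. So there is a $t$ such that, on a neighbourhood of this set, $M$ with input $0^\omega$ writes its $i$-th approximation within $t$ steps. For large $n>t$, all valid sheets for all inputs $0^n1\rho$ lie in this neighbourhood.

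Draw a sheet uniformly at random, and let $\rho$ name $r$. With probability at least $\delta^D$, all answers that $M$ asks for on input $0^n1\rho$ are valid. In that case its $i$-th approximation is within $2^{-i}$ of $r$, and is the same as on input $0^\omega$. Hence the approximation on input $0^\omega$ is within $2^{-i}$ of each $r\in[0,1]$ with probability at least $\delta^D$. For large $i$ this is impossible. ∎

Finally, the separation depends on bounding the number of questions in the worst case.

**Proposition 16.** For every format with $s\ge2$ actions in total, there is a protocol with oracle LLPO in which each player asks $O(s\log s)$ questions in expectation, for every game and every valid sheet.

*Proof.* Apply Lemma 8 to the closed set of sequences that interleave binary expansions of the $s$ coordinates of an equilibrium. Every valid sheet then determines one equilibrium, common to all players.

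A player generates a uniform $u\in[0,1]$ and reads digits until $u$ is located among the cumulative sums of their strategy. After $st$ questions these sums are known to within $s2^{-t}$. So the player is still undecided with probability $O(s^2 2^{-t})$, and summing over $t$ gives the bound. ∎

Agents who can only compare real numbers can therefore play any finite game exactly, if they accept a small chance of a long deliberation. Two of them can also promise in advance how many comparisons they will make. For three, no such promise can cover all games.
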